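# Learning ReLU Networks through an Output Activation with Orthogonal-Space Stein Identities

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Gaussian inputs and non-degenerate weights, depth-two ReLU networks with a linear output can be learned in polynomial time, whereas depth-three networks with a ReLU output are cryptographically hard. Daniely, Srebro and Vardi left open the two cases in between. We give a polynomial-time algorithm for the first, depth two with a ReLU output, whenever the hidden weights are linearly independent with bounded condition number. The width may be as large as the dimension, and biases and signs are arbitrary. Earlier algorithms for this class were exponential in the width or in the inverse accuracy. Our method regards the examples as a measure conditioned on the graph of the network, and searches for the orthogonal-space Stein identities that this measure satisfies. The main step is a converse to these identities: moments of bounded degree force every solution to degenerate on the hidden hyperplanes. When the condition number is only polynomially bounded, as in smoothed analysis, the method still learns in polynomial time every network with nonnegative output weights, and every other network on the region where its output is nonzero. We also show that the second open case, depth three with a linear output, is hard.

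## 1 Introduction

Moment methods give polynomial-time algorithms for networks with one hidden layer, provided that the inputs are Gaussian and the weights are non-degenerate [1, 2, 13, 16, 22]. They need the output neuron to be linear. Daniely, Srebro and Vardi [9] proved that the same assumptions do not suffice for depth-three networks with a ReLU in the output neuron. They left unsettled the two intermediate cases: depth two with an output ReLU, and depth three without one.

We study the first case. The learner sees $x\sim\mathcal N(0,I_d)$ and $y=[g(x)]_+$, where $g$ is a one-hidden-layer ReLU network of width $k\le d$. The output ReLU couples all hidden units, so the Hermite tensors of $y$ are no longer sums of $k$ rank-one terms. It also erases the label on an unknown set, which can have exponentially many facets and most of the mass.

Our starting point comes from constrained sampling. Zhang, Liu and Tong [21] showed that a measure conditioned on an equality constraint still satisfies Stein's identity for vector fields orthogonal to the gradient of the constraint. They use a known constraint to produce samples. We use the identity in the other direction, to find an unknown constraint from samples. The examples with $y>0$ satisfy $y-g(x)=0$, and the identity is local in $y$, so erasing the other labels does not affect it. Our results are as follows.

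- We recover every hidden hyperplane that meets the region $\{y>0\}$ non-negligibly. The time is polynomial in all parameters, including the condition number (Theorem 3).
- We learn depth-two networks with an output ReLU in polynomial time when the condition number is bounded. Only the units with negative output weights need bounded conditioning. For the others a polynomial bound is enough (Theorem 6).
- For arbitrary signs and polynomial condition number, we learn the network in polynomial time where its output is nonzero (Theorem 7). In this regime we do not learn the zero set, so the smoothed form of the question is only partly answered.
- We prove that non-degenerate depth-three networks with a linear output are hard to learn, under the assumption used in [9] (Theorem 9).

## 2 Related Work

**Networks with a Linear Output.** Awasthi, Tang and Vijayaraghavan [1] learn non-degenerate depth-two ReLU networks with biases by tensor decomposition, extending [2, 13, 16, 22]. Without non-degeneracy, bias-free networks can be learned in time $(dk/\epsilon)^{O(k)}$ [12], and in polynomial time if boundedly many output weights are negative [19]. These results require the label to be a sum over hidden units, which ours is not.

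**Networks with Several Nonlinear Layers.** Chen, Klivans and Meka [8] learn ReLU networks of any depth in time polynomial in $d$ but exponential in the size. Goel and Klivans [14] allow a nonlinear output, at a cost exponential in $1/\epsilon$ for ReLU hidden units. Random networks are learnable in polynomial time at fixed accuracy [10]. Goel and Panigrahy [15] recover a well-conditioned first layer when its thresholds are $\Omega(\sqrt{\log d})$, which makes interactions between units negligible. Max-affine regression has an algorithm polynomial in the number of pieces [23], but our networks can have $2^k$ pieces. Our guarantee is polynomial in $k$ and $1/\epsilon$ together and allows arbitrary thresholds. Our lower bound adapts the reductions of [9, 11]. Hardness at depth three with a linear output was known without the non-degeneracy requirement [7].

**Stein Identities and Recovery from Moments.** The orthogonal-space identity is from [21]. Locating singularities through a differential operator fitted to moments is an idea from inverse moment problems, where it has been used in one dimension [3] and for boundaries of low algebraic degree [5, 18]. Recent work uses Stein-type linear systems to learn truncated distributions with low-degree boundaries [20]. Here the singular set has unbounded degree, and we show that second-order operators with affine coefficients still suffice. We also borrow the use of inverse moment matrices for support estimation [17] and the projection loss for structured prediction [4, 6].

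## 3 Preliminaries

**The Learning Problem.** Let $\gamma=\mathcal N(0,I_d)$. The examples are $x\sim\gamma$ and
$$y=[g(x)]_+,\qquad g(x)=c_0+\sum_{j=1}^k c_j[\ell_j(x)]_+,\qquad \ell_j(x)=a_j^\top x-b_j. \tag{1}$$
The $a_j$ are linearly independent unit vectors, and $|b_j|,|c_j|\le B$ with $B\ge1$. Let $1/\kappa_j$ be the distance from $a_j$ to the span of the other $a_i$, and set
$$\kappa=\max_j\kappa_j,\qquad \kappa_-=\max\big(\{1\}\cup\{\kappa_j:c_j<0\}\big),\qquad M=2d\kappa B.$$
Both $\kappa$ and $\kappa_-$ are at most the condition number of the hidden weight matrix, with or without normalizing its rows. The learner knows upper bounds on $\kappa,\kappa_-,B$. As in [9], it must return an efficiently computable hypothesis with mean squared error at most $\epsilon$.

If $k<d$, let $a_{k+1},\dots,a_d$ be an orthonormal basis of the orthogonal complement, and put $c_j=0$ and $\ell_j\equiv1$ for $j>k$. Let $u_1,\dots,u_d$ be the dual basis, so $a_i^\top u_j=1_{i=j}$ and $\|u_j\|\le\kappa$. With $h_j=1\{\ell_j>0\}$, we have $u_j^\top\nabla g=c_jh_j$.

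**Stein Operator.** For a vector field $\phi$, let $\mathcal A\phi=\nabla\cdot\phi-x^\top\phi$. On matrix fields $\mathcal A$ acts row by row. For a tempered distribution $T$ and a polynomial $q$, let $\langle T,q\rangle$ be the value of $T$ on $q$ times the Gaussian density. Then $\langle e^\top\nabla T,q\rangle=-\langle T,\mathcal A(qe)\rangle$ for a constant vector $e$.

Let $\varphi$ be the univariate Gaussian density, let $\Pi_j$ be $\gamma$ conditioned on $\ell_j=0$, and let $\sigma_j=\varphi(b_j)\Pi_j$. Thus $\langle F\delta(\ell_j),q\rangle=\int Fq\,d\sigma_j$.

**Conventions.** We write $\bar x=(x,1)$ and identify affine functions with their coefficient vectors in $\mathbb R^{d+1}$. Norms of polynomials are $L^2(\gamma)$ norms, and $S:Z=\operatorname{tr}(SZ)$.

The letter $P$ stands for $M^C$, where the absolute constant $C$ may change from line to line. For example, $|g|\le P\|\bar x\|$, and each fixed moment of $\|\bar x\|$ under $\gamma$ or $\Pi_j$ is at most $P$. The parameters $\beta,\omega$ below are always at most $M^{-C}$ for a sufficiently large absolute $C$.

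We count arithmetic operations and treat our convex programs as solved exactly. The ellipsoid method solves them to exponentially small error, which all our bounds tolerate.

## 4 Main Method

Section 4.1 writes the examples as a constrained measure. Section 4.2 builds a discrepancy whose zeros are the Stein identities of that measure, and Section 4.3 turns it into an algorithm.

### 4.1 The Examples as a Constrained Measure

On $\{y>0\}$, the law of $(x,y)$ is $\gamma(dx)\,dy$ conditioned on $y-g(x)=0$. For each $e\in\mathbb R^d$, the field $(e,e^\top\nabla g)$ is orthogonal to the gradient of this constraint. Write $y_r=y^r/r!$. Multiplying the field by $F(x)y_{r+1}$, the orthogonal-space identity reads
$$\mathbb E[F\,y_r\,e^\top\nabla g]=-\mathbb E[y_{r+1}\,\mathcal A(Fe)],\qquad r\ge1. \tag{2}$$
It also follows directly from $\nabla y_{r+1}=y_r\nabla g$.

In general the slope $e^\top\nabla g$ takes exponentially many values. For $e=u_j$ it takes only two. The constant field $(u_j,0)$ is tangent to the graph where $\ell_j<0$, and $(u_j,c_j)$ is tangent where $\ell_j>0$. Differentiating along both in succession therefore annihilates the measure away from $\{\ell_j=0\}$. Multiplying by $\ell_j$ removes what is left. The result is a second-order operator with affine coefficients, and such operators form a space of polynomial dimension.

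### 4.2 Orthogonal-Space Stein Discrepancy

Let $L=(S,w)$, where $S(x)$ is a symmetric matrix and $w(x)$ is a vector, both affine in $x$. Let $\|L\|^2=\mathbb E[\|S\|_F^2+\|w\|^2]$, and define the distributions
$$T_r(L)=S:\nabla^2y_r-w^\top\nabla y_{r-1},\qquad r=5,6,7.$$

**Lemma 1.** *For every polynomial $q$,*
$$\langle T_r(L),q\rangle=\mathbb E\big[y_r\,\mathcal A^2(qS)+y_{r-1}\,\mathcal A(qw)\big]. \tag{3}$$
*With $s_i=a_i^\top Sa_i$, we also have*
$$T_r(L)=\big(\nabla g^\top S\nabla g-w^\top\nabla g\big)\,y_{r-2}+\sum_{i\le k}c_is_i\,y_{r-1}\,\delta(\ell_i). \tag{4}$$
*In particular, $L_j=(\ell_ju_ju_j^\top,\ c_j\ell_ju_j)$ satisfies $T_r(L_j)=0$ for every $j\le d$.*

With $H_\alpha$ the orthonormal Hermite polynomials, define
$$\mathcal D(L)^2=\sum_{r=5}^7\sum_{|\alpha|\le9}\langle T_r(L),H_\alpha\rangle^2 .$$
By (3), $\mathcal D(L)$ is the norm of a linear image of $L$. The matrix of this map has at most $P$ entries, each the mean of an observable variable with second moment at most $P$. By Chebyshev's inequality, the empirical version from $P/\tau^2$ examples satisfies, with probability $0.99$,
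$$|\widehat{\mathcal D}(L)-\mathcal D(L)|\le\tau\|L\|\quad\text{for all }L. \tag{5}$$

### 4.3 Algorithms

**Hidden Hyperplanes.** The approximate identities form the ellipsoid $\mathcal E=\{L:\|L\|^2+\widehat{\mathcal D}(L)^2/\tau^2\le1\}$. At a point $x$ we look for a direction in which all of them degenerate, by solving
$$\min\{N_x(Z):Z\succeq0,\ \operatorname{tr}Z=1\},\qquad N_x(Z)=\max_{(S,w)\in\mathcal E}S(x):Z. \tag{6}$$
This is a convex program, since $N_x$ is an explicit Euclidean seminorm. Scanning a random line will give estimates $\hat\ell_j\approx\pm\ell_j$ for $j$ in some set $J\subseteq[k]$.

**Affine Pieces.** A unit outside $J$ can still matter. It may be on in one component of $\{y>0\}$ and off in another. We handle such units without identifying them. First we make the recovered units convex by setting
$$G=g+B\sum_{j\in J}|\ell_j|=v_0+\sum_{j\le k}\tilde c_j[\ell_j]_+,\qquad \tilde c_j=c_j+2B\,1_{j\in J},$$
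where $v_0$ is affine. The affine piece of $G$ at $x$ is
$$v(x)=v_0+\sum_{j\le k}\tilde c_jh_j(x)\,\ell_j\in\mathbb R^{d+1},\qquad G(x)=v(x)^\top\bar x.$$

Fix a piecewise polynomial $C^4$ function $\chi_0:\mathbb R\to[0,1]$ that is $0$ on $[-1,1]$ and $1$ outside $[-2,2]$. Put $\chi=\prod_{j\in J}\chi_0(\hat\ell_j/\beta^2)$, and let $\Xi(x)$ be the flattened vector $(1,v(x),v(x)v(x)^\top)$. Although $v(x)$ is not observed, repeated use of (2) lets us estimate
$$\Sigma=\mathbb E[\chi y\,\Xi\Xi^\top],\qquad \Sigma_1=\mathbb E[\chi y\,v(x)\bar x^\top].$$
Given $\hat\Sigma$ with $\Sigma+\beta^5I\preceq\hat\Sigma\preceq\Sigma+3\beta^5I$, define the convex set
$$\mathcal Z=\big\{v:\ \exists V\succeq vv^\top\text{ with }(1,v,V)^\top\hat\Sigma^{-1}(1,v,V)\le1/\beta\big\}. \tag{7}$$

**Prediction.** We select a piece $\hat v(x)\in\mathcal Z$ and set
$$\hat g(x)=\hat v(x)^\top\bar x-B\sum_{j\in J}|\hat\ell_j(x)|. \tag{8}$$
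The *maximum rule* takes $\hat v(x)\in\arg\max_{v\in\mathcal Z}v^\top\bar x$. The *projection rule* takes the Euclidean projection of $W\bar x$ onto $\mathcal Z$. Here $W$ approximately minimizes the convex risk $\mathbb E[\chi y\,\mathcal R(W,x)]$ over $\|W\|_F\le P\beta^{-1/4}$, where
$$\mathcal R(W,x)=\max_{v'\in\mathcal Z}\Big\{(v'-v(x))^\top W\bar x+\tfrac12\|v(x)\|^2-\tfrac12\|v'\|^2\Big\}. \tag{9}$$

> **Algorithm 1.** Given parameters $\beta$ and $\omega\le\beta^{31}$, use fresh examples in each step.
>
> 1. Estimate $\mathbb Ey$ within $\sqrt\beta$. If the estimate is at most $2\sqrt\beta$, return $\hat g=0$.
> 2. Form $\mathcal E$ with $\tau=\omega^{17}$, and draw $\xi,\xi'\sim\gamma$. For each $t\in\omega^4\mathbb Z$ with $|t|\le1/\omega$, solve (6) at $x_t=\xi+t\xi'$. Accept $t$ if the value is at most $\omega^3$ and no previously accepted point is within $\omega^2$ of $t$. For accepted $t$, record $\hat\ell(x)=\hat a^\top(x-x_t)$, where $\hat a$ is a top unit eigenvector of the minimizer.
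> 3. Estimate $\Sigma$ and $\Sigma_1$, and form $\mathcal Z$.
> 4. Return (8) with one of the two rules.

## 5 Theoretical Analysis

We first show that the discrepancy determines the hidden hyperplanes. We then control $\mathcal Z$ and deduce the learning guarantees. All proofs are in Appendix A.

### 5.1 A Stein characterization of the hidden layer

A kink that lies entirely in $\{y=0\}$ leaves no kink in the labels. We therefore measure how much of each one can be seen.

**Definition.** The *visibility* of unit $j\le k$ is $\omega_j=|c_j|\int y\,d\sigma_j$.

**Proposition 2.** *If $\omega_j\ge\omega$, then for every $L=(S,w)$ and every $x$,*
$$|a_j^\top S(x)a_j|\le\|L\|\,|\ell_j(x)|+P\omega^{-13}\|\bar x\|\,\mathcal D(L).$$

This is the converse to Lemma 1. Its content is that test polynomials of degree nine suffice, whatever the width. The proof applies the two tangent fields of unit $j$ again, this time to the residual (4), and thereby removes every term except the kink of that unit.

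**Theorem 3.** *Step 2 runs in time $\mathrm{poly}(M/\omega)$. With probability $0.98$ it records exactly one function $\hat\ell_j$ for each $j$ in a set $J\subseteq[k]$ that contains $\{j:\omega_j\ge\omega\}$, and $\min_\pm\|\hat\ell_j\pm\ell_j\|\le\omega$ for all $j\in J$.*

### 5.2 The set of affine pieces

Let $\mu_j=|c_j|\varphi(b_j)$. A unit with small $\mu_j$ is close to an affine function under $\gamma$.

**Proposition 4.** *Suppose that Step 2 succeeds and $\mathbb Ey\ge\sqrt\beta$. In time $\mathrm{poly}(M/\omega)$ and with probability $0.99$, one can compute $\hat\Sigma$ as required in (7) and estimate $\Sigma_1$ within $\beta^5$. The set $\mathcal Z$ is then nonempty, and the following hold.*

1. *$\mathbb E\big[y\,1\{\chi(x)\ne1\text{ or }v(x)\notin\mathcal Z\}\big]\le P\beta$.*
2. *Every $v\in\mathcal Z$ is within $P\beta$ of a point $v_0+\sum_j\tilde c_j\theta_j\ell_j$ with $\theta\in[0,1]^k$. We can take $\theta_j=h_j(0)$ whenever $j\notin J$ and $\mu_j\le\beta^{10}$.*

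By the first property, the maximum rule rarely underestimates $y$. By the second, it can overestimate $y$ substantially only through negative units outside $J$. The next result controls those units.

**Proposition 5.** *If $c_j<0$, then $\omega_j\ge(\mu_j\,\mathbb Ey/P)^{5\kappa_j^2}$.*

### 5.3 Learning guarantees

**Theorem 6.** *For every network (1) and every $\epsilon\in(0,1)$, Algorithm 1 with the maximum rule and suitable $\beta,\omega$ satisfies*
$$\mathbb E\big([\hat g(x)]_+-y\big)^2\le\epsilon$$
*with probability $0.9$. Its sample size, running time and evaluation time are $(M/\epsilon)^{O(\kappa_-^2)}$. If every unit with $c_j<0$ is known to have visibility at least $\omega_0\in(0,1)$, they can instead be taken to be $\mathrm{poly}(M/(\epsilon\omega_0))$.*

For bounded condition number the time is $\mathrm{poly}(d,B,1/\epsilon)$. This covers, with high probability, $k\le d/2$ uniformly random hidden directions together with biases and output weights chosen adversarially afterwards. No lower bound on $\Pr(y>0)$ is needed.

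**Theorem 7.** *For every network (1) and every $\epsilon\in(0,1)$, Algorithm 1 with the projection rule and suitable $\beta,\omega$ runs in time $\mathrm{poly}(M/\epsilon)$. With probability $0.9$ it satisfies $\mathbb E[y\,(\hat g-g)^2]\le\epsilon$.*

In the smoothed model of [9], an adversary chooses parameters bounded by $B_0$, and each is then perturbed by independent $\mathcal N(0,\varrho^2)$ noise. We take $\varrho\le1$.

**Corollary 8.** *For smoothed depth-two networks with an output ReLU and width $k\le d$, one can find in time $\mathrm{poly}(d,B_0,1/\varrho,1/\epsilon)$, with probability $3/4$, a hypothesis satisfying $\mathbb E[1\{y>0\}(\hat g-y)^2]\le\epsilon$. If the perturbed output weights $c_1,\dots,c_k$ are nonnegative, the same holds without the indicator.*

Every statistic used by the algorithm is polynomial in $y$. The results therefore also hold with independent $\mathcal N(0,1)$ label noise: replace $y^r$ by the monic Hermite polynomial of degree $r$ in the noisy label, which is unbiased for it.

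## 6 Hardness at Depth Three

We use the local pseudorandom generator assumption of [9, 11].

**Assumption.** For every constant $s>1$ there are a constant $K$ and a predicate $Q:\{0,1\}^K\to\{0,1\}$ with the following property. Draw $n^s$ independent uniform ordered $K$-tuples $I$ of distinct elements of $[n]$, and a uniform secret $\mathbf z\in\{0,1\}^n$. Given the tuples, no polynomial-time algorithm distinguishes the bits $Q(\mathbf z_I)$ from uniform bits with advantage greater than $1/3$.

**Theorem 9.** *Under this assumption, no polynomial-time algorithm learns depth-three ReLU networks with a linear output under $\gamma$. This holds even if all parameters are bounded by $\mathrm{poly}(d)$ and every weight matrix has full row rank, with smallest singular value at least $1/\mathrm{poly}(d)$.*

The singular value condition is the notion of non-degeneracy used in the lower bound of [9].

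## 7 Conclusion and Limitations

An output ReLU destroys the low-rank structure of a network's moments, but it preserves the orthogonal-space Stein identities. Solving for these identities gives a polynomial-time learner for well-conditioned depth-two networks. Adding a further linear layer makes the non-degenerate problem hard.

One case remains open. If negative units have only polynomially bounded conditioning, such a unit can erase a whole component of the positive region while its kink stays invisible. Theorem 7 then learns the nonzero values, but we do not know how to find the zero set in polynomial time. Our lower bound also uses polynomial rather than bounded condition numbers. Finally, the algorithm needs Gaussian inputs and $k\le d$, its hypothesis is improper, and its exponents are too large for practical use.

## A Proofs

**Proof of Lemma 1.** Identity (3) is the definition of the distributional derivative. The functions $y_r$ are locally Lipschitz, and $\nabla g=\sum_ic_ih_ia_i$. Hence
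$$\nabla y_{r-1}=y_{r-2}\nabla g,\qquad \nabla^2y_r=y_{r-2}\nabla g\nabla g^\top+y_{r-1}\sum_{i\le k}c_i\,a_ia_i^\top\delta(\ell_i),$$
which gives (4).

For $L_j$, the first bracket in (4) is $\ell_j(c_j^2h_j^2-c_j^2h_j)=0$. Also $s_i=1_{i=j}\ell_j$, and $\ell_j\delta(\ell_j)=0$. ∎

**Proof of Proposition 2.** *Isolating one kink.* Write $\partial=u_j^\top\nabla$, $c=c_j$ and $T_r=T_r(L)$. We claim that
$$\ell_j^4\,\partial^2\big(\partial^2T_7-2c\,\partial T_6+c^2T_5\big)=24\,c\,s_j\,y_6\,\delta(\ell_j). \tag{10}$$
Use the coordinates $z=\ell_j(x)$ and $z'=(a_i^\top x)_{i\ne j}$. Then $\partial=\partial/\partial z$ and $g=g_0(z')+c[z]_+$.

Consider a term of (4) other than the $j$th kink. It has the form $F_r(z,z')\,dz\,m(dz')$, where $m$ is a measure independent of $r$. Here $F_r=p\,y_{r-a}$ with $a\in\{1,2\}$, and $p$ is independent of $r$ and affine in $z$ on each half-line. By Fubini's theorem we may differentiate with $z'$ fixed. On each half-line, $F_7,F_6,F_5$ are respectively $C^4,C^3,C^2$ up to the endpoint.

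On $z<0$ the function $y$ is constant in $z$, so $\partial^2F_r=0$. On $z>0$ we have $\partial y_r=cy_{r-1}$, so
$$\partial F_r-cF_{r-1}=(\partial p)\,y_{r-a},\qquad \partial^2F_7-2c\,\partial F_6+c^2F_5=0.$$
Thus $\partial^4F_7-2c\,\partial^3F_6+c^2\partial^2F_5$ is supported at $z=0$. Each $F_r$ has at worst a jump there, so this distribution is a combination of $\delta,\delta',\delta'',\delta'''$. Multiplication by $z^4$ annihilates it.

The $j$th kink has the form $\delta(z)n_r(z')$. Since $z^4\delta^{(4)}=24\delta$ and $z^4\delta'''=z^4\delta''=0$, it contributes $24\,\delta(z)n_7(z')$. This proves (10).

Now write $s_j=\bar s+\lambda\ell_j$ with $\lambda=a_j^\top\nabla s_j$, so that $|\lambda|\le\|L\|$. Pair (10) with $\bar s$ and move the derivatives onto the test function. This gives pairings of $T_7,T_6,T_5$ with polynomials of degree at most $9$ and norm at most $P\|\bar s\|$. Since $s_j=\bar s$ on $\{\ell_j=0\}$,
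$$|c|\,\varphi(b_j)\,\mathbb E_{\Pi_j}[\bar s^2y^6]\le P\,\mathcal D(L)\,\|\bar s\|. \tag{11}$$

*Anti-concentration.* The assumption $\omega_j\ge\omega$ gives $|c|\varphi(b_j)\ge\omega/P$ and $\mathbb E_{\Pi_j}y\ge\omega/B$. By the Paley–Zygmund inequality,
$$p_0:=\Pi_j\big(y\ge\omega/(2B)\big)\ge\omega^2/P.$$
The affine function $\bar s$ is constant along $a_j$. It is therefore Gaussian under $\Pi_j$ with second moment $\|\bar s\|^2$, and $\Pi_j(|\bar s|<\theta\|\bar s\|)\le C\theta$ for all $\theta>0$. Taking $\theta=p_0/(2C)$ gives
$$\mathbb E_{\Pi_j}[\bar s^2y^6]\ge\frac{p_0}2\,\theta^2\|\bar s\|^2\Big(\frac{\omega}{2B}\Big)^6\ge\frac{\omega^{12}}P\|\bar s\|^2.$$
With (11), this yields $\|\bar s\|\le P\omega^{-13}\mathcal D(L)$. Finally, $|\bar s(x)|\le\|\bar s\|\|\bar x\|$. ∎

**Proof of Theorem 3.** Assume (5). By Lemma 1, $\pm L_i/(\sqrt2\|L_i\|)\in\mathcal E$, and $\|L_i\|\le P$. Thus for $Z\succeq0$ and $i\le d$,
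$$N_x(Z)\ge|\ell_i(x)|\,u_i^\top Zu_i/P. \tag{12}$$
Every $L\in\mathcal E$ has $\|L\|\le1$ and $\mathcal D(L)\le2\omega^{17}$. So when $\omega_j\ge\omega$, Proposition 2 gives
$$N_x(a_ja_j^\top)\le|\ell_j(x)|+P\omega^4\|\bar x\|. \tag{13}$$

*The random line.* For $j\le k$, the line crosses $\{\ell_j=0\}$ at $t_j=-\ell_j(\xi)/(a_j^\top\xi')$. Given $\xi'$, the difference $t_i-t_j$ is Gaussian with standard deviation
$$\Big\|\frac{a_i}{a_i^\top\xi'}-\frac{a_j}{a_j^\top\xi'}\Big\|\ge\frac1{\kappa\|\xi'\|}.$$
By a union bound, with probability $0.99$ all of $\|\xi\|,\|\xi'\|,|t_j|$ are at most $P$, and all of $|a_j^\top\xi'|$ and $|t_i-t_j|$ with $i\ne j$ are at least $1/P$. Then for every $t$, at most one index has $|\ell_i(x_t)|<1/P$.

*Completeness.* If $\omega_j\ge\omega$, then by (13) the value of (6) at the grid point nearest to $t_j$ is at most $P\omega^4\le\omega^3$.

*Soundness.* Suppose the value at $x_t$ is at most $\omega^3$, with minimizer $Z$. Write $Z=\sum_{i,l}Z_{il}a_ia_l^\top$, where $Z_{il}=u_i^\top Zu_l$. Then $|Z_{il}|\le\sqrt{Z_{ii}Z_{ll}}$ and $Z_{ii}\le\kappa^2$.

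Since $\operatorname{tr}Z=1$, some $Z_{jj}$ is at least $d^{-2}$. By (12), $|\ell_j(x_t)|\le P\omega^3$. Hence $j\le k$, $|t-t_j|\le P\omega^3$ and $\|x_t\|\le P$. For $i\ne j$, (12) now gives $Z_{ii}\le P\omega^3$.

It follows that $\|Z-Z_{jj}a_ja_j^\top\|_F\le P\omega^{3/2}$, and taking traces gives $|Z_{jj}-1|\le P\omega^{3/2}$. So $\hat a$ is within $P\omega^{3/2}$ of $\pm a_j$, and $\hat\ell$ is within $P\omega^{3/2}\le\omega$ of $\pm\ell_j$.

Grid points that pass the test for the same $j$ are within $\omega^2$ of each other, and those for different $j$ are farther apart. So exactly one is accepted for each such $j$. There are $O(\omega^{-5})$ grid points. ∎

**Proof of Proposition 4.** *Estimating the moments.* Put $\eta=\beta^2$ and
$$\tilde v(x)=(\nabla g,\ y-x^\top\nabla g)+B\sum_{j\in J}\operatorname{sign}(\hat\ell_j(x))\,\hat\ell_j .$$
On $\{y>0\}$, both $v(x)$ and $\tilde v(x)$ have norm at most $P$. If also $\chi\neq0$ and $\omega\|\bar x\|<\eta$, the estimated signs are correct, so $\|\tilde v-v\|\le P\omega$. By Markov's inequality for $\|\bar x\|$, replacing $v$ by $\tilde v$ changes $\Sigma$ and $\Sigma_1$ by at most $P\omega/\eta$.

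After this replacement, each entry is a known combination, with total coefficient at most $P$, of terms $\mathbb E[F\Gamma y_r]$ with $1\le r\le5$. Here $\Gamma$ is a product of at most four partial derivatives of $g$. The factor $F$ is $\chi$ times a monomial of degree at most four times a product of signs of the $\hat\ell_j$. Thus $F$ is a known $C^4$ function that vanishes on every slab $\{|\hat\ell_j|<\eta\}$. Its derivatives up to order four are bounded by $P\eta^{-4}\|\bar x\|^4$.

Let $[\Gamma]_j$ be the jump of $\Gamma$ across $\{\ell_j=0\}$, so $|[\Gamma]_j|\le P|c_j|$. For a coordinate vector $e$, differentiating $\Gamma y_{r+1}$ extends (2) to
$$\mathbb E[F\,\Gamma\,(e^\top\nabla g)\,y_r]=-\mathbb E[\mathcal A(Fe)\,\Gamma\,y_{r+1}]-\sum_{j\le k}a_j^\top e\int F\,[\Gamma]_j\,y_{r+1}\,d\sigma_j .$$
Apply this at most four times, until no derivative of $g$ is left. We obtain the mean of an observable variable with second moment at most $P\eta^{-8}$. Since $y\le P\|\bar x\|$, the boundary terms total at most
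$$P\eta^{-4}\sum_{j\le k}|c_j|\int_{\operatorname{supp}\chi}y\,\|\bar x\|^C\,d\sigma_j .$$

For $j\notin J$ we have $\omega_j<\omega$, so the $j$th summand is at most $P\sqrt\omega$ by Cauchy–Schwarz. For $j\in J$, any point with $\ell_j=0$ and $|\hat\ell_j|\ge\eta$ has $\omega\|\bar x\|/\eta\ge1$, so the summand is at most $P\omega/\eta$.

The total bias in Frobenius norm is therefore at most $P\eta^{-5}\sqrt\omega\le\beta^5/2$. By Chebyshev's inequality, polynomially many examples give estimates of $\Sigma$ and $\Sigma_1$ with error at most $\beta^5$. Symmetrizing the first and adding $2\beta^5I$ gives $\hat\Sigma$.

*Property 1.* We have $\mathbb E[\chi y\,\Xi^\top\hat\Sigma^{-1}\Xi]=\operatorname{tr}(\hat\Sigma^{-1}\Sigma)\le P$. Hence
$$\mathbb E\big[\chi y\,1\{\Xi^\top\hat\Sigma^{-1}\Xi>1/(2\beta)\}\big]\le P\beta.$$
Also $\gamma(\chi\ne1)\le2d\beta^2$, so $\mathbb E[y\,1\{\chi\ne1\}]\le P\beta$. This proves Property 1.

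Since $\mathbb Ey\ge\sqrt\beta$, some $x$ has $\Xi^\top\hat\Sigma^{-1}\Xi\le1/(2\beta)$. So the feasible set of pairs $(v,V)$ in (7) contains a ball of radius $\mathrm{poly}(\beta)$ around $(v(x),v(x)v(x)^\top+\beta^4I)$. It is also polynomially bounded, so the ellipsoid method applies.

*Property 2.* Let $p$ be a convex polynomial on $\mathbb R^{d+1}$ of degree at most two. Write $p(v)=\nu^\top(1,v,vv^\top)$, and suppose that $\|\nu\|\le P$ and $\mathbb E[\chi y\,p(v(x))^2]\le P\beta^5$. For $v\in\mathcal Z$ with witness $V\succeq vv^\top$, convexity and Cauchy–Schwarz give
$$p(v)\le \nu^\top(1,v,V)\le\big(\nu^\top\hat\Sigma \nu/\beta\big)^{1/2}\le P\beta^2. \tag{14}$$

Let $\pi_j(v)=(u_j,0)^\top(v-v_0)$, so that $\pi_j(v(x))=\tilde c_jh_j(x)$. The following polynomials vanish at every $v(x)$, so (14) applies to them:

- each coordinate of $\pm\big(v-v_0-\sum_{j\le k}\pi_j(v)\ell_j\big)$;
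- each $\pi_j(v)\,(\pi_j(v)-\tilde c_j)$.

The second family places $\pi_j(v)$ within $P\beta$ of the segment between $0$ and $\tilde c_j$. Together with the first, this gives the stated approximation.

Finally, let $j\notin J$ and $\mu_j\le\beta^{10}$. Since $\gamma(h_j\ne h_j(0))\le2\varphi(b_j)$,
$$\mathbb E\big[y\,(\pi_j(v(x))-c_jh_j(0))^2\big]\le Pc_j^2\sqrt{\varphi(b_j)}\le P\beta^5.$$
So (14) also applies to $\pm(\pi_j-c_jh_j(0))$. ∎

**Proof of Proposition 5.** We may assume $\mathbb Ey>0$. Let $Y=[g-c_j[\ell_j]_+]_+$. It depends only on the other hidden units and equals $y$ on $\{\ell_j=0\}$. Because $c_j<0$, we have $Y\ge y$.

Given $(a_i^\top x)_{i\ne j}$, the variable $a_j^\top x$ is $\mathcal N(m,\kappa_j^{-2})$, where $m$ is a centered Gaussian variable of variance at most one. Hence
$$\omega_j=|c_j|\,\mathbb E\big[Y\kappa_j\,\varphi(\kappa_j(b_j-m))\big].$$
By Cauchy–Schwarz, $\mathbb E[Y1\{|m|>s\}]\le Pe^{-s^2/4}$. So there is an $s\ge0$ with $e^{-s^2/4}\ge\mathbb Ey/P$ and $\mathbb E[Y1\{|m|\le s\}]\ge\mathbb Ey/2$. For this $s$,
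$$\omega_j\ge\tfrac16\,|c_j|\,\mathbb Ey\;e^{-\kappa_j^2(b_j^2+s^2)}.$$
The claim follows from $|c_j|\ge\mu_j$, $e^{-b_j^2/2}\ge\mu_j/B$ and $\kappa_j\ge1$. ∎

**Proof of Theorem 6.** Take $\beta=(\epsilon/M)^C$ with $C$ large, and $\omega=\beta^{55\kappa_-^2}$. If Step 1 returns zero, then $\mathbb Ey\le3\sqrt\beta$, so $\mathbb Ey^2\le P\beta^{1/4}\le\epsilon$.

Otherwise $\mathbb Ey\ge\sqrt\beta$. Let $U=\{j\notin J:c_j<0\}$. By Proposition 5, a negative unit with $\mu_j>\beta^{10}$ has $\omega_j\ge\omega$ and so lies in $J$. Thus $\mu_j\le\beta^{10}$ for $j\in U$, and $\tilde c_j\ge0$ for $j\notin U$.

For $j\notin U$ and $\theta_j\in[0,1]$, we have $\tilde c_j\theta_j\ell_j\le\tilde c_j[\ell_j]_+$. Property 2 therefore gives $\hat g\le g+\Delta$ at every $x$, where
$$\Delta(x)=P\beta\|\bar x\|+\sum_{j\in U}|c_j|\,|\ell_j(x)|\,1\{h_j(x)\ne h_j(0)\}.$$
Since $\mathbb E[|\ell_j|1\{h_j\ne h_j(0)\}]\le\varphi(b_j)$, we get $\mathbb E\Delta\le P\beta$.

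In the other direction, if $v(x)\in\mathcal Z$ then $\hat g(x)\ge g(x)-P\omega\|\bar x\|$. At the remaining points, $[\hat g]_+$ falls short of $y$ by at most $y$. Property 1 now gives $\mathbb E|[\hat g]_+-y|\le P\beta$.

The error is also pointwise at most $P\|\bar x\|$. By Cauchy–Schwarz, its second moment is at most $P\sqrt\beta\le\epsilon$. The time is $\mathrm{poly}(M/\omega)$.

For the last statement of the theorem, take $\omega=\min(\beta^{31},\omega_0)$. Then $U$ is empty. ∎

**Proof of Theorem 7.** Take $\beta=(\epsilon/M)^C$, $\omega=\beta^{31}$ and $\lambda=\beta^{-1/4}$. If Step 1 returns zero, the error is $\mathbb Ey^3\le P\beta^{1/4}$. Assume that it does not.

*A matrix with small risk.* Define $W^*$ by
$$W^*\bar x=\lambda\sum_{j\le k}\operatorname{sign}(\tilde c_j)\,\ell_j(x)\,(u_j,0),$$
so $\|W^*\|_F\le P\lambda$. For $v'=v_0+\sum_j\tilde c_j\theta_j\ell_j$ with $\theta\in[0,1]^k$, put $\Delta_j=|\tilde c_j|\,|\theta_j-h_j(x)|$. Then
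$$(v'-v(x))^\top W^*\bar x=-\lambda\sum_j\Delta_j|\ell_j(x)|,\qquad \|v(x)\|^2-\|v'\|^2\le P\sum_j\Delta_j .$$
By Property 2,
$$\mathcal R(W^*,x)\le P\sum_j1\{|\ell_j(x)|\le P/\lambda\}+P\lambda\beta\|\bar x\|.$$
Hence the risk of $W^*$ is at most $P\beta^{1/8}$.

*Optimization.* Let $\Omega(\theta)=\max_{v'\in\mathcal Z}(\theta^\top v'-\|v'\|^2/2)$. This function is convex, and its gradient is the projection onto $\mathcal Z$. Up to an additive constant, the risk equals $\mathbb E[\chi y\,\Omega(W\bar x)]-\operatorname{tr}(\Sigma_1^\top W)$.

Replacing $\Sigma_1$ by its estimate changes this by at most $P\lambda\beta^5$. The stochastic gradients are then observable and have second moment at most $P$. So in polynomial time, projected stochastic gradient descent finds with probability $0.99$ a feasible $W$ with risk at most $P\beta^{1/8}$.

*From risk to error.* If $v(x)\in\mathcal Z$, the projection inequality gives
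$$\mathcal R(W,x)=\tfrac12\|W\bar x-v(x)\|^2-\tfrac12\|W\bar x-\hat v(x)\|^2\ge\tfrac12\|\hat v(x)-v(x)\|^2.$$
At every point, $|\mathcal R(W,x)|\le P\lambda\|\bar x\|$ and $\|\hat v-v\|\le P$. By Cauchy–Schwarz, the exceptional set in Property 1 contributes at most $P\lambda\sqrt\beta$ to the risk in absolute value. Therefore $\mathbb E[y\|\hat v-v\|^2]\le P\beta^{1/8}$.

Finally, $|\hat g-g|\le(\|\hat v-v\|+P\omega)\|\bar x\|$. One more use of Cauchy–Schwarz gives $\mathbb E[y(\hat g-g)^2]\le P\beta^{1/16}\le\epsilon$. ∎

**Proof of Corollary 8.** Condition on all perturbed hidden weight vectors but one. Since $k\le d$, some unit vector is orthogonal to them. The component of the remaining weight vector along it is Gaussian with variance $\varrho^2$. By a union bound, with probability $0.99$ every weight vector is at distance at least $\varrho/(100d)$ from the span of the others. Gaussian tail bounds then show that, after normalization, $M\le\mathrm{poly}(d,B_0,1/\varrho)$ with probability $0.98$.

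The second claim is now Theorem 6 with $\kappa_-=1$.

For the first claim, the perturbation of $c_0$ and Markov's inequality give $\gamma(0<g\le s)\le100s/\varrho$ with probability $0.99$, for any fixed $s>0$. Hence
$$\mathbb E[1\{y>0\}(\hat g-y)^2]\le s^{-1}\,\mathbb E[y(\hat g-g)^2]+P\sqrt{s/\varrho}.$$
Choose $s$ so that the last term is $\epsilon/2$, and apply Theorem 7 with accuracy $s\epsilon/2$. ∎

**Proof of Theorem 9.** Consider dimension $d=n^2$, at most $d$ neurons, parameters bounded by $n^3$, singular values at least $n^{-6}$, and error $1/n$. Suppose a polynomial-time learner succeeds on this class with probability $3/4$, using at most $n^{s-1}$ examples for some $s\ge2$. Take $K$ and $Q$ from the assumption for this $s$, and let $n$ be large. We work on the event $\|x\|_\infty\le n$, which holds for all examples except with negligible probability.

*A gate that does not depend on the secret.* Fix disjoint blocks $V_1,\dots,V_K\subseteq[n]$ of size $\lfloor n/K\rfloor$, with union $V$. Choose $t$ with $\Pr(x_i>t)=1/|V_1|$, and call $i\in V$ *high* if $x_i>t$.

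Let $\rho$ be the continuous function that equals $0$ below $t-n^{-2}$, equals $K+1$ on $[t,t+n^{-2}]$, equals $1$ above $t+2n^{-2}$, and is linear in between. Then $\rho(x_i)$ is a combination of four units $[x_i-t']_+$ with coefficients of size at most $(K+1)n^2$.

Replace each of these units by $[x_i-t'+n^{-5}x_{i'}]_+$, using a fresh coordinate $i'$ each time. Call the resulting combination $\tilde\rho_i$, and set $m=K+\frac12-\sum_{i\in V}\tilde\rho_i$. The replacements change the sum by at most $4(K+1)/n\le1/4$. So $m\le K+1$. If $m>0$, then at most $K$ indices are high, and each has $x_i>t+n^{-2}$.

For $R\subseteq V$, let $E_R$ be the indicator that $R$ contains no high index. It follows that
$$\Big[m-(K+1)n^2\sum_{i\in R}[x_i-t]_+\Big]_+=[m]_+E_R. \tag{15}$$

*The target network.* Define
$$f=[m]_+\sum_{b\in Q^{-1}(1)}\ \prod_{l=1}^K\big(E_{\{i\in V_l:\ \mathbf z_i\ne b_l\}}-E_{V_l}\big).$$
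Expanding the product and using (15) writes $f$ as a sum of at most $4^K$ second-layer neurons with signs $\pm1$. If each block has exactly one high index, forming the tuple $I$, then $f=[m]_+Q(\mathbf z_I)$. Otherwise either some block has no high index or $m\le0$, and $f=0$.

Give each second-layer neuron a private input $[x_{i''}-n]_+$ with weight one, on a further fresh coordinate. These inputs vanish on our event. They make the second weight matrix contain an identity block, so its singular values are at least one.

The first weight matrix has at most $6n$ rows, of the forms $e_i$, $e_i+n^{-5}e_{i'}$ and $e_{i''}$. Its nonzero columns form a square matrix whose inverse has at most two nonzero entries per row, each of size at most $n^5$. So its singular values are at least $n^{-6}$.

*The distinguisher.* To simulate an example, draw $x\sim\gamma$. Unless each block has exactly one high index, use the label $0$. Otherwise, take the next unused challenge tuple in $V_1\times\dots\times V_K$. Swap coordinates within each block so that the high indices form this tuple, and use the label $[m(x)]_+$ times the challenge bit.

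By exchangeability, the inputs remain independent with law $\gamma$. A constant fraction of the $n^s$ tuples are usable, which is enough for the learner and for $n$ test examples.

Call a test example *good* if each block has exactly one high index and no $x_i$ with $i\in V$ lies in $[t-n^{-2},t+2n^{-2}]$. This has probability at least $e^{-K}/2$, and it implies $m\ge1/4$. Let $\hat f$ be the learner's hypothesis. Accept if $1\{\hat f>1/8\}$ equals the challenge bit on at least three quarters of the good test examples.

In the pseudorandom case the labels are those of $f$. When the learner succeeds, each good example is mispredicted with probability at most $128e^K/n$, so we accept with probability at least $3/4-o(1)$. In the random case the test bits are independent of the predictions, so we accept with probability $o(1)$. This contradicts the assumption. ∎
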